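# GENERALIZED DOUBLE PARETO SHRINKAGE WITH A LEARNED TAIL

Claude

*Autonomous unpublished manuscript*

*Abstract:* The generalized double Pareto prior was proposed together with hyper-priors that let the data choose both its shape and its scale. We find what the data choose when $s$ of $p$ normal means are nonzero. For detectable signals, the posterior of the shape converges to the Hill index of the signals above the level $\sqrt{2\log(p/s)}$, capped at four. The spread of the posterior passes through three phases as the signals approach that level. Its worst-case squared radius over sparse vectors is $\{2+o(1)\}\sqrt{ps/\log(p/s)}$, which exceeds the minimax rate by a power of $p$. The mean of the same posterior nevertheless attains the minimax risk $\{2+o(1)\}s\log(p/s)$. Truncating the hyper-prior on the shape restores minimax contraction if and only if the truncation point is below two.

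*Key words and phrases:* Heavy tails, hierarchical Bayes, Hill estimator, nearly black vectors, posterior contraction, shrinkage estimation.

## 1. Introduction

Continuous shrinkage priors with polynomial tails have a well-developed frequentist theory. The benchmark is the estimation of $p$ normal means of which at most $s$ are nonzero, where the minimax squared error is $\{2+o(1)\}s\log(p/s)$ (Donoho et al. (1992)). Van der Pas, Kleijn, and van der Vaart (2014) and Ghosh and Chakrabarti (2017) attained this rate with a global scale tuned to $s$. Van der Pas, Szabó, and van der Vaart (2017) and Paul and Chakrabarti (2022) let the data select the scale. Song (2020) showed that the tail index affects the constant in contraction bounds, and Han (2026) compared risks beyond the leading term. In these results the tail is chosen by the statistician.

When Armagan, Dunson, and Lee (2013) introduced the generalized double Pareto (GDP) prior, they also placed hyper-priors on both its tail index $\alpha$ and its scale $\eta$, and examined the two posteriors numerically. The consistency theory of Armagan et al. (2013) keeps the hyper-parameters deterministic. Learning the tail was later advocated for other priors by Schmidt and Makalic (2018) and Lee et al. (2024). The latter confine the tail index to $(0,2)$, tune its hyper-prior with the estimator of Hill (1975), and give a minimax contraction result. McCullagh and Polson (2018) fit an index in $(0,2)$ by maximum likelihood. To our knowledge, it has not been asked what the posterior of a freely varying tail index converges to when the truth is sparse. Such a truth has no tail index, so the answer is not a consistency statement.

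The answer turns out to be harmless for the posterior mean and damaging for the rest of the posterior. The closest earlier finding of this type is due to Castillo and Mismer (2018). They showed that the empirical Bayes spike and Laplace slab posterior of Johnstone and Silverman (2004), whose mean is rate optimal, misses the minimax rate by at least a sub-polynomial factor. Castillo, Schmidt-Hieber, and van der Vaart (2015) found a gap between the LASSO and the posterior of which it is the mode. Both examples have exponential tails. Here the gap is polynomial, and it occurs in a fully Bayesian procedure that is free to take tails as heavy as it likes.

Our contributions are (i) the limit of the joint posterior of $\alpha$ and $\eta$, (ii) the resulting loss of the posterior mean and the three phases of the posterior spread, (iii) the worst-case contraction rate, with its constant, alongside asymptotic minimaxity of the mean, (iv) the exact truncation of $\alpha$ that restores minimax contraction, and (v) a failure of the plug-in maximum a posteriori estimator at detectable signals.

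## 2. Hierarchical Generalized Double Pareto Prior

A linear model with orthonormal design and known error variance reduces to $y_j=\beta_j+\epsilon_j$, $j=1,\dots,p$, with independent standard normal errors. Given $\gamma=(\alpha,\eta)$, the $\beta_j$ are independent with density $g$, and $\gamma$ has the hyper-prior of Armagan, Dunson, and Lee (2013):
$$
g(\theta)=g_{\alpha,\eta}(\theta)=\frac{\alpha}{2\eta}\Big(1+\frac{|\theta|}{\eta}\Big)^{-(\alpha+1)},\qquad \pi(\alpha,\eta)=\frac1{(1+\alpha)^2(1+\eta)^2}.\tag{2.1}
$$
We write $\Pi(\cdot\mid\mathbf y)$ for the posterior and $\bar{\boldsymbol\beta}$ for the posterior mean of $\boldsymbol\beta$. The posterior of $\alpha$ cannot be summarized by its mean.

**Proposition 1.** *For every $\mathbf y$, $\mathbb E(\alpha\mid\mathbf y)=\infty$.*

*Proof.* As $\alpha\to\infty$, the marginal likelihood tends to the likelihood at $\boldsymbol\beta=\mathbf 0$, uniformly in $\eta\le1$. This limit is positive, and $\int_0^\infty\alpha(1+\alpha)^{-2}d\alpha=\infty$. ∎

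Let $Z$ be standard normal with density $\phi$. For one coordinate and fixed $\gamma$, let $m=\phi*g$, $r=m/\phi$, and $\mu(y)=\mathbb E(\theta\mid y)=(\log r)'(y)$. Given $y$, the density of $|\theta|$ is proportional to $\cosh(\theta y)e^{-\theta^2/2}g(\theta)$. Hence $|\theta|$ increases stochastically with $|y|$, and also when $g$ is multiplied by an increasing function of $|\theta|$. The same monotonicity passes to $|\mu(y)|=\mathbb E(|\theta|\tanh|\theta y|\mid y)$. Comparison with a flat prior gives
$$
|\theta|\le_{\rm st}|y+Z|\ \text{ given } y,\qquad 0\le\mu(y)/y\le1.\tag{2.2}
$$
Each zero coefficient costs the log marginal likelihood $K(\gamma)=-\mathbb E\log r(Z)$ on average. This is the Kullback–Leibler divergence from $\phi$ to $m$.

**Proposition 2.** *For fixed $\alpha$, $K$ is convex in $\log\eta$, with derivative $I=\mathbb E\mu(Z)^2$.*

*Proof.* Since $\eta$ is a scale parameter, $\partial\log m(y)/\partial\log\eta=\mathbb E\{\theta(y-\theta)\mid y\}=y\mu-\mu'-\mu^2$. By (2.2) we may differentiate under the expectation, and Stein's identity gives the derivative $I$. For $\eta>\eta'$ the ratio $g_{\alpha,\eta}/g_{\alpha,\eta'}$ increases in $|\theta|$, so $I$ increases with $\eta$. ∎

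All limits are taken as $p\to\infty$ under the following condition, in which $c_0>0$ and $A>0$ are arbitrary constants.

**(A1)** $(\log p)^{10}\le s\le p^{1-c_0}$, and the true vector $\boldsymbol\beta^*$ lies in the set $\Theta$ of vectors with at most $s$ nonzero entries, each at most $p^A$ in absolute value.

Let $\rho=s/p$ and $L=\log(p/s)$. Define $t>1$ by $2t\phi(t)=\rho$, so that $t=\sqrt{2L}+o(1)$. We measure the tail and the body of the prior by
$$
x=\frac{(\eta/t)^\alpha}{\rho},\qquad v=\frac{2\eta^2}{(\alpha-1)(\alpha-2)}\ \ (\alpha\ge3),\qquad v=0\ \ (\alpha<3).
$$
For small $\eta$ the prior expects about $sx$ coefficients to exceed $t$ in absolute value. For $\alpha\ge3$, $v$ is the prior variance.

**Proposition 3.** *For fixed $X$, uniformly over $\alpha\le5$ and $x\le X$,*
$$
pK=sx+\frac{s}{t^2}\{k(\alpha,x)+o(1)\}+\frac{1+o(1)}4\,pv^2,
$$
*where $k(\alpha,x)=\alpha x\{(\alpha-1)/2+\log(\alpha x)\}$.*

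The proofs of this proposition and of the theorems are in Section 6.

## 3. Limiting Behavior of the Hyper-parameters

To identify a limit we need signals that can be told apart from noise.

**(A2)** $\boldsymbol\beta^*$ has exactly $s$ nonzero entries, each at least $\sqrt{2L}+\log L$ in absolute value, and
$$
\frac1s\sum_{j:\,\beta_j^*\ne0}\log\frac{|\beta^*_j|}{\sqrt{2L}}\to h\in[0,\infty).
$$

The left side is Hill's statistic for the signals at the threshold $\sqrt{2L}$, so $1/h$ is their Hill index. We say that $W\to w$ *a posteriori* if $\mathbb E_{\boldsymbol\beta^*}\Pi(|W-w|>\varepsilon\mid\mathbf y)\to0$ for every $\varepsilon>0$.

**Theorem 1.** *Suppose (A1) and (A2) hold, and let $\alpha^*=\min(4,1/h)$. Then, a posteriori,*

1. *$\alpha\to\alpha^*$ and $x\to1$;*
2. *if $h\le1/4$, then $pv^2L/s\to4(1-4h)$.*

The adjustment for multiplicity is thus made by the scale, which is $\eta=\rho^{1/\alpha^*+o(1)}$. The shape records how far the signals lie beyond the detection level.

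The cap at four has a simple explanation. Apart from a constant, the log marginal likelihood is approximately
$$
s\{\log(\alpha x)-\alpha h-x\}-pv^2/4 .
$$
The first term is the log likelihood of a Poisson number of Pareto exceedances, and it is largest at $\alpha=1/h$, $x=1$. With $x$ held at one, a lighter tail requires a wider body, and $pv^2=p\rho^{4/\alpha+o(1)}$. The zero coefficients resist this only when $pv^2$ approaches $s$, which happens at $\alpha=4$. Their total posterior variance, however, is about $p$ times the prior variance, and this overtakes $s$ at $\alpha=2$. Between two and four, the posterior is inflated in a way that the likelihood barely penalizes.

**Remark 1.** The proofs use only that $\pi$ is a proper density bounded below on $(0,5]\times(0,1]$. They also apply to marginal maximum likelihood estimation of $(\alpha,\eta)$.

## 4. Estimation and Posterior Contraction

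### 4.1. Detectable Signals

**Theorem 2.** *Under (A1) and (A2), $\|\bar{\boldsymbol\beta}-\boldsymbol\beta^*\|^2/s\to1+\alpha^*$ in probability. With $o(1)$ terms that vanish a posteriori,*
$$
\|\boldsymbol\beta-\boldsymbol\beta^*\|^2=
\begin{cases}
\{2+o(1)\}\,sL/(2h-1), & h>1/2,\\[2pt]
p\,(s/p)^{2h+o(1)}, & 1/4\le h\le1/2,\\[2pt]
\{2+o(1)\}\sqrt{(1-4h)\,ps/L}, & h<1/4.
\end{cases}
$$

If every signal has size $b\sqrt{2L}$ with $b>1$, then $h=\log b$, and the transitions occur at $b=e^{1/2}\approx1.65$ and $b=e^{1/4}\approx1.28$. In all three phases the posterior mean is asymptotically within a factor of five of the oracle that knows the support. The squared radius of a credible ball centered at that mean follows the display.

### 4.2. The Worst Case

The next result needs no lower bound on the signals.

**Theorem 3.** *Under (A1),*

1. *$\sup_{\boldsymbol\beta^*\in\Theta}\mathbb E_{\boldsymbol\beta^*}\Pi\big(\|\boldsymbol\beta-\boldsymbol\beta^*\|^2>b\sqrt{ps/L}\mid\mathbf y\big)$ tends to $0$ if $b>2$, and to $1$ if $b<2$;*
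2. *$\sup_{\boldsymbol\beta^*\in\Theta}\mathbb E_{\boldsymbol\beta^*}\|\bar{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\le\{2+o(1)\}sL$.*

The hierarchy (2.1) involves neither $s$ nor $p$, yet its mean attains the minimax constant. For $s=\sqrt p$, the maximal risk of the mean is about $p^{1/2}\log p$, while the worst-case squared radius of the posterior is of order $p^{3/4}/\sqrt{\log p}$.

### 4.3. Truncating the Shape

**Theorem 4.** *Assume (A1), and condition the hyper-prior in (2.1) on $\alpha\le\bar\alpha$ for a fixed $\bar\alpha>0$. There is a constant $C$ with*
$$
\sup_{\boldsymbol\beta^*\in\Theta}\mathbb E_{\boldsymbol\beta^*}\Pi(\|\boldsymbol\beta-\boldsymbol\beta^*\|^2>CsL\mid\mathbf y)\to0
$$
*if and only if $\bar\alpha<2$.*

**Remark 2.** The griddy Gibbs sampler of Armagan, Dunson, and Lee (2013) updates $1/(1+\alpha)$ on a grid in $(0,1)$. The truncation amounts to starting that grid at a fixed point above $1/3$.

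### 4.4. Maximum a Posteriori Estimation

Armagan, Dunson, and Lee (2013) obtain a sparse estimate by inserting posterior summaries of $\alpha$ and $\eta$ into the penalty $(\alpha+1)\log(1+|\theta|/\eta)$. In view of Proposition 1 we use posterior medians. Let $\tilde{\boldsymbol\beta}$ be the resulting global mode.

**Proposition 4.** *Assume (A1), and let $\boldsymbol\beta^*$ have $s$ nonzero entries of size $b\sqrt{2L}$, where $1<b<\sqrt5/2$. The fraction of these entries that $\tilde{\boldsymbol\beta}$ sets to zero tends to one in probability.*

*Proof.* Let $\tau^2=2(\alpha+1)\log(1+1/\eta)$. By concavity the penalty is at least $\tau^2\min(|\theta|,1)/2$. If $\tau\ge2$ and $|y|<\tau$, this exceeds $y\theta-\theta^2/2$ for all $\theta\ne0$, so the mode is zero. Here $\alpha^*=4$, and Theorem 1 gives $\tau^2/(2L)\to5/4>b^2$ in probability. ∎

At such signals the mode loses at least $\{2b^2+o(1)\}sL$, while the mean loses $\{5+o(1)\}s$.

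## 5. Discussion

Learning both hyper-parameters turns the GDP prior into a peaks-over-threshold model for the signals. The fit gives a very good point estimate. When the signals cluster near the detection level, however, it selects a light tail and a wide body, and credible balls become polynomially too large. A comparison of methods by the error of their posterior means cannot reveal this. Keeping $\alpha$ a fixed distance below two removes the problem.

Our results assume an orthonormal design and a known error variance. An unknown variance could absorb part of $v$ when there are few residual degrees of freedom, and we have not determined how this moves the cap. The error terms decay only logarithmically, so the constants should be read as limits.

## 6. Technical Details

Throughout, $p$ is large, and $c,C$ are positive constants free of $p$, $s$, $\gamma$, and $\boldsymbol\beta^*$. We write $a\preceq b$ for $a\le L^Cb$. Note that $L\asymp\log p$, and that $e^t=\rho^{-o(1)}$ exceeds every power of $L$. Let $D_X=\{\alpha\le5,\ x\le X\}$, let $\gamma(\alpha,x)$ be the point with coordinates $\alpha$ and $x$, and put
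$$
\tilde g(y)=\tfrac12\alpha\eta^\alpha|y|^{-\alpha-1}=\alpha x\,\phi(t)\,(t/|y|)^{\alpha+1}\ \ge\ g(y).
$$
From the form of $\phi$,
$$
\phi(y)\ge e^{t/2}\phi(t)\ \ (|y|\le t-1),\qquad e^{|y|-t}(|y|/t)^8\phi(y)\le e^{-t/2}\phi(t)\ \ (|y|\ge t+1).\tag{6.1}
$$
We use four elementary facts.

**(F1)** $\mathbb E\{e^{(\theta-y)^2/2}\mid y\}=\phi(0)/m(y)$. By Jensen's inequality, as in Jiang and Zhang (2009), $\mathbb E\{(\theta-y)^2\mid y\}\le2\log\{\phi(0)/m(y)\}$.

**(F2)** If $\alpha'\le\alpha$ and $\eta'\le\eta$, then $g_{\alpha',\eta'}\ge(\alpha'/\alpha)(\eta'/\eta)^\alpha g_{\alpha,\eta}$.

**(F3)** For $\alpha>5$ let $\gamma^\dagger=(5,6\eta/(\alpha+1))$, so that $v(\gamma^\dagger)\le3v(\gamma)$. Comparing logarithmic derivatives and values at zero shows that $g_{\gamma^\dagger}/g_\gamma$ increases in $|\theta|$ and is at least $5/6$.

**(F4)** $K\ge c\min(v,1)^2$. Indeed, the integrals of $e^{-y^2/2}$ against $\phi$ and $m$ differ by $2^{-1/2}\mathbb E(1-e^{-\theta^2/4})$. Also $\mathbb P(|\theta|>\eta/\alpha)\ge1/e$ and $v\le9(\eta/\alpha)^2$. Now apply Pinsker's inequality.

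Let $T(y)=\tilde g(y)1(|y|>t-1)$, $\omega(y)=\rho^{6/5}(1+|y|)^{-6}$, $c_\alpha=(\alpha+1)(\alpha+2)/2$, and $\mathcal R=\{\gamma\in D_3:\alpha x\ge L^{-5}\}$.

**Lemma 1.** *The following hold uniformly in $y$ and $\gamma$.*

1. *On $D_3$, $m\le(1+L^{-2})\phi+2T+\omega$. If $\alpha>5$ and $v\le L\sqrt\rho$, this holds with $T$ deleted.*
2. *On $\mathcal R$, $\omega\le L^{-2}(\phi+T)$ and $m=\{1+O(t^{-3})\}\{\phi+(1+c_\alpha y^{-2})T\}$.*
3. *On $\mathcal R$, for $|y|\ge t+1$, we have $\phi\le L^{-3}T$, $|\mu(y)-y|\le C/t$, and $\mathbb E\{(\theta-y)^2\mid y\}\le C$.*

*Proof.* We begin on an arbitrary $D_X$, where $\eta^\alpha\preceq\rho$ and so $\eta\preceq\rho^{1/5}$. Let $V=\mathbb E\min(\theta^2,1)$. For $a\in\{3,5\}$, $\alpha\le a$, and $u\le1$, we have $\mathbb P(|\theta|>u)\le\min(1,\eta^\alpha u^{-a})$. Hence $V\preceq\rho^{2/5}$, and $V\preceq\rho^{2/3}$ if $\alpha<3$. Write
$$
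m=(1+B)\phi+m^+,\qquad 1+B(y)=\int_{|\theta|\le1}\cosh(\theta y)e^{-\theta^2/2}g(\theta)\,d\theta,
$$
where $m^+$ is the contribution of $|\theta|>1$. For $|\theta|\le1$, the factor $\cosh(\theta y)e^{-\theta^2/2}$ lies between $1-\theta^2$ and $1+\theta^2e^{|y|}$. Thus
$$
-V\le B(y)\le Ve^{|y|},\qquad m^+(y)\le\int m^+\preceq\rho.\tag{6.2}
$$
Let $y\ge t/2$. For $|z|\le y/2$,
$$
g(y+z)=\tilde g(y)\{1-(\alpha+1)z/y+c_\alpha z^2/y^2+O(|z|^3/y^3+\eta)\}.
$$
For other $z$ with $|y+z|>1$, we have $g(y+z)\le\tilde g(1)\le y^6\tilde g(y)$. Integrating against $\phi(z)$ gives, for $|y|\ge t/2$,
$$
m^+=\tilde g\,\{1+c_\alpha y^{-2}+O(t^{-3})\},\qquad \Big|\int_{|\theta|>1}(\theta-y)^i\phi(y-\theta)g(\theta)\,d\theta\Big|\le Ct^{i-2}\tilde g(y)\quad(i=1,2).\tag{6.3}
$$
Considering $|y|\le2t$ and $|y|>2t$ separately shows that $|B|\phi\le L^{-3}\phi+\omega/2$. By (6.1) and (6.2), $m^+\le L^{-3}\phi$ for $|y|\le t-1$. This proves item 1 on $D_3$. If $\alpha>5$ and $v\le L\sqrt\rho$, the bound on $|B|\phi$ persists because $V\le v$, and (F3) gives $m^+\le Cv^{5/2}(1+|y|)^{-6}\le\omega/2$.

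On $\mathcal R$ we have $T\ge cL^{-5}\phi(t)(t/|y|)^6$ for $|y|>t-1$. This gives the bound on $\omega$, and with it item 2. For $|y|\ge t+1$, (6.1) and $Ve^t\le1$ give $(1+|y|)^2(1+Ve^{|y|})\phi\le L^{-3}T$. The region $|\theta|\le1$ is therefore negligible in item 3, which follows from (6.3). ∎

*Proof of Proposition 3.* Let $F(u)=u-\log(1+u)$ and $U=m^+/\phi$, so that $K=\int\phi F(B+U)$. Taylor expansion gives
$$
B=\tfrac12V(y^2-1)+O\{e^{2|y|}\mathbb E\min(\theta^4,1)\}.
$$
For $3\le\alpha\le5$, both $v-V$ and $\mathbb E\min(\theta^4,1)$ are at most $\mathbb E|\theta|^{5/2}=o(v)$. For $\alpha<3$, $V^2\preceq\rho^{4/3}$. In either case $V^2\le v^2+o(\rho/L)$ and $\int\phi B^2=\{1/2+o(1)\}v^2+o(\rho/L)$. By (6.2), the range $|y|>t/2$ contributes $o(V^2)$ to this integral.

On $|y|\le t/2$ we have $B=o(1)$ and $U\preceq\rho^{3/4}$. Hence $F(B+U)=\{1/2+o(1)\}B^2+O(LU^2)$, and this range contributes $\{1/4+o(1)\}v^2+o(\rho/L)$ to $K$.

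On $|y|>t/2$ we use $|F(B+U)-F(U)|\le2B^2+2|B|\min(1,U)$, together with
$$
\int\phi|B|\min(1,U)\le V\Big(e^t\int m^++\int_{|y|>t}e^{|y|}\phi\Big)\preceq Ve^t\rho .
$$
Replacing $F(B+U)$ by $F(U)$ there thus costs $o(v^2+\rho/L)$. It remains to evaluate
$$
\int_{|y|>t/2}\phi F(U)=\int_{|y|>t}m^++\int_{|y|>t/2}\{m^+1(|y|\le t)-\phi\log(1+U)\}.
$$
By (6.3) the first term is $\rho x\{1+\alpha(\alpha+1)/(2t^2)+O(t^{-3})\}$. In the second, substitute $|y|=t+z/t$. Here $m^+\le C\phi(t)$. The integrand is bounded in absolute value by $(m^+)^2/\phi$ for $z\le0$ and by $(\phi m^+)^{1/2}$ for $z>0$, hence by $C\phi(t)e^{-|z|/2}$. By dominated convergence the second term is
$$
\frac{\rho}{t^2}\Big[\int_{\mathbb R}\{\alpha x1(z\le0)-e^{-z}\log(1+\alpha xe^z)\}\,dz+o(1)\Big]=\frac\rho{t^2}\big[\alpha x\{\log(\alpha x)-1\}+o(1)\big].
$$
Adding the contributions gives the result. ∎

Let $S$ be a set of $s$ indices containing the support of $\boldsymbol\beta^*$. Let $N$ be its complement, $q=p-s$, and $\|f\|_\phi^2=\mathbb Ef(Z)^2$.

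**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-e^{-cL^2}$ on which $\max_j|\epsilon_j|\le L$ and*
$$
\Big|\sum_{j\in N}f(y_j)-q\mathbb Ef(Z)\Big|\le C\{L^2\sqrt p\,\|f-f(0)\|_\phi+L^4\}\tag{6.4}
$$
*for all continuous even $f$ that are nondecreasing in $|y|$ and satisfy $f(y)-f(0)\le1+y^2$. On $\mathcal E$, for all $\gamma$,*
$$
\Big|\sum_{j\in N}\log r(y_j)+pK\Big|\le L^{-2}(pK+s).\tag{6.5}
$$

*Proof.* Let $Q(z)=\mathbb P(|Z|>z)$ and $J(z)=\#\{j\in N:|\epsilon_j|>z\}$. Apply Bernstein's inequality at the points where $qQ(z)$ is an integer, and use monotonicity between them. With the stated probability, $\max_j|\epsilon_j|\le L$ and $|J-qQ|\le C(L\sqrt{qQ}+L^2)$ on $[0,\infty)$.

We may take $f(0)=0$. The difference in (6.4) is then $\int_0^\infty(J-qQ)\,df$. The range $z>L$ contributes $o(1)$, and $L^2f(L)\le2L^4$. Integration by parts and the Cauchy–Schwarz inequality give
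$$
\int_0^L\sqrt Q\,df=f(L)\sqrt{Q(L)}+\int_0^L\frac{f\phi}{\sqrt Q}\le\|f\|_\phi\big\{1+\sqrt{-\log Q(L)}\big\}\le CL\|f\|_\phi .
$$
This proves (6.4).

Now let $f=\log r$, which is even and convex. By (2.2), $f(y)\le f(0)+y^2/2$, so $f\ge f(0)\ge-K-1/2$. For $u\ge-K-1/2$ we have $u^2\le C(1+K)(e^u-1-u)$, whence $\|f\|_\phi^2\le CK(1+K)$. Averaging $0\ge f(0)\ge2f(y)-f(2y)$ over $y\in[0,1]$ gives $|f(0)|\le C\|f\|_\phi$. The left side of (6.5) is therefore at most
$$
sK+CL^2\sqrt{pK(1+K)}+CL^4\le L^{-2}pK+CL^6,
$$
and $s\ge L^{10}$. ∎

Let $\ell(\gamma)=\sum_j\log r(y_j)$. By (6.5), on $\mathcal E$ and for all $\gamma,\gamma'$,
$$
\ell(\gamma')-\ell(\gamma)\ge\sum_{j\in S}\log\frac{m_{\gamma'}(y_j)}{m_\gamma(y_j)}+(1-L^{-2})pK(\gamma)-(1+L^{-2})pK(\gamma')-\frac{2s}{L^2}.\tag{6.6}
$$
Define $\mathcal G=\{\gamma:\ell(\gamma)\ge\sup_{\mathcal R}\ell-s/L^2\}$. The left side of (6.6) is at most $s/L^2$ whenever $\gamma\in\mathcal G$ and $\gamma'\in\mathcal R$.

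Call $\gamma$ *regular* if $\gamma\in D_3$ and $\alpha x\ge L^{-4}$. Call it *degenerate* if either $\gamma\in D_3$ and $\alpha x<L^{-4}$, or $\alpha>5$ and $v\le L\sqrt\rho$. Let $S_1=\{j\in S:|y_j|\ge t+1\}$.

**Lemma 3.** *On $\mathcal E$, $\Pi(\gamma\notin\mathcal G\mid\mathbf y)\le e^{-L^7}$. Uniformly over $\boldsymbol\beta^*\in\Theta$ and $\gamma\in\mathcal G$,*

1. *$\sum_{j\in S}\log\{\phi(0)/m(y_j)\}\le CsL$;*
2. *$\gamma$ is regular or degenerate, and in the latter case $|S_1|=o(s/L)$ and $\sum_{j\in S_1}\log\{\phi(0)/m(y_j)\}=o(s)$;*
3. *$pv^2\le\{4+o(1)\}s/L$.*

*Proof.* For $\gamma\in\mathcal R$ we have $\alpha\ge L^{-5}/3$ and $\log(1/\eta)\le CL^6$. The rectangle with opposite corners $\gamma$ and $(1-1/p)\gamma$ therefore has prior mass at least $e^{-CL^6}$. By (F2), $\ell\ge\ell(\gamma)-7$ on this rectangle. Hence $\Pi(\mathcal G^c\mid\mathbf y)\le\exp(CL^6-s/L^2)\le e^{-L^7}$.

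*A first bound.* Let $\gamma_0=\gamma(1/L,L^{-2})\in\mathcal R$, and mark its functions with the subscript $0$. Proposition 3 gives $pK(\gamma_0)=o(s/L)$. On $\mathcal E$ all $|y_j|\le2p^A$, so $m_0(y_j)\ge p^{-C}$ by Lemma 1. For $\gamma\in\mathcal G$, (6.6) yields
$$
pK/2+\sum_{j\in S}\log\{\phi(0)/m(y_j)\}\le CsL.
$$
All terms are nonnegative. This proves item 1 and, by (F4), shows that $v\le L\sqrt\rho$ on $\mathcal G$.

*Degenerate points.* For $t-1<|y|\le2p^A$ we have $T_0\ge cL^{-3}\phi(t)t/|y|$, whereas $T\le2L^{-4}\phi(t)t/|y|$ at a degenerate point of $D_3$. By Lemma 1, every degenerate $\gamma$ satisfies $m\le(1+Ct^{-3})m_0$ for $|y|\le2p^A$, and $m\le m_0/e$ if also $|y|\ge t+1$. So (6.6) gives
$$
\ell(\gamma_0)-\ell(\gamma)\ge\sum_{j\in S_1}\log\frac{m_0(y_j)}{m(y_j)}+\frac{pK}2-o(s/L),\tag{6.7}
$$
with each summand at least one. If $\gamma\in\mathcal G$, then the sum, $|S_1|$, and $pK$ are all $o(s/L)$. By (F4), so is $pv^2$. As $m_0(y_j)\ge p^{-C}$, the bounds in item 2 follow.

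*Points with $\alpha\le5$ and $x>3$.* Fix $\alpha$ and write $K_x=K(\gamma(\alpha,x))$. Since $v^2$ is proportional to $x^{4/\alpha}$ and $3^{4/5}>2.4$, Proposition 3 gives $K_3\ge2.4K_1$ and $pK_1\ge s-o(s)$. By Proposition 2, $K_x\ge(1+1.25\log x)K_1$ for $x\ge3$. By (F2), $m_{\gamma(\alpha,1)}\ge m_{\gamma(\alpha,x)}/x$. Then (6.6) gives
$$
\ell(\gamma(\alpha,1))-\ell(\gamma(\alpha,x))\ge s/10.
$$
The point $\gamma(\alpha,1)$ lies in $\mathcal R$ or is degenerate, so by (6.7) its log likelihood is at most $\sup_{\mathcal R}\ell+o(s)$. Thus $\gamma(\alpha,x)\notin\mathcal G$, which completes item 2.

*The sharp bound.* It suffices to consider sequences $\gamma\in\mathcal G$ with $pv^2\ge s/L$. Such points are regular, so $\eta=\rho^{1/\alpha+o(1)}$. They also have $v=\rho^{1/2+o(1)}$, and therefore $\alpha\to4$.

For any regular sequence in $\mathcal G$ with $\alpha\to4$, fix $z\in\mathbb R$ and let $\gamma'=\gamma(\alpha(1-z/L),x)\in\mathcal R$. From $\log\eta=\log t+\alpha^{-1}\log(x\rho)$ we get $v(\gamma')^2=\{e^{-z}+o(1)\}v^2$. The two points have the same $x$, and $k$ is uniformly continuous. Proposition 3 and (6.6) thus give
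$$
\frac{1-e^{-z}+o(1)}4\,pv^2+\sum_{j\in S}\log\frac{m_{\gamma'}(y_j)}{m_\gamma(y_j)}\le o(s/L).\tag{6.8}
$$
For $|y|>t-1$,
$$
\log(T_{\gamma'}/T_\gamma)=\log(1-z/L)+(\alpha z/L)\log(|y|/t).
$$
If $z>0$, this is at least $-\{z+o(1)\}/L$. Since $t^{-3}=o(1/L)$, item 2 of Lemma 1 gives the same lower bound for $\log(m_{\gamma'}/m_\gamma)$ at every $y$. Hence $\limsup pv^2L/s\le4z/(1-e^{-z})$. Letting $z\downarrow0$ proves item 3. ∎

*Proof of Theorem 1.* Under (A2), $\mathbb P(j\notin S_1)=o(L^{-2})$ for $j\in S$. Also, $y\mapsto\max\{\log(|y|/t),0\}$ is Lipschitz with constant $1/t$. We may therefore work on a subset of $\mathcal E$, of probability tending to one, on which
$$
|S\setminus S_1|\le s/L^2,\qquad \hat h=\frac1{|S_1|}\sum_{j\in S_1}\log\frac{|y_j|}t\to h.\tag{6.9}
$$
By Lemma 3 it is enough to prove the limits along an arbitrary sequence $\gamma\in\mathcal G$. Such points are regular. The bound on $v$ and $\eta=\rho^{1/\alpha+o(1)}$ then give $\alpha\le4+o(1)$.

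Let $\gamma'=\gamma(\alpha',x')\in\mathcal R$. By Lemma 1, each $j\in S\setminus S_1$ contributes $O(\log L)$ to the sum in (6.6), and
$$
\sum_{j\in S}\log\frac{m_{\gamma'}(y_j)}{m_\gamma(y_j)}=|S_1|\Big\{\log\frac{\alpha'x'}{\alpha x}-(\alpha'-\alpha)\hat h\Big\}+\frac sL\{O(|\alpha'-\alpha|)+o(1)\}.\tag{6.10}
$$
Take $\gamma'=\gamma(a,1)$ with $a\in(0,4)$ fixed. Proposition 3 gives $pK(\gamma')=s+o(s)$ and $pK(\gamma)\ge sx-o(s)$. With $\psi(\alpha,x)=\log(\alpha x)-\alpha h-x$, inequality (6.6) becomes
$$
\psi(\alpha,x)\ge\psi(a,1)-o(1).
$$
The function $\psi$ tends to $-\infty$ as $\alpha x\to0$, and its unique maximizer on $(0,4]\times(0,3]$ is $(\alpha^*,1)$. As $a$ is arbitrary, item 1 follows.

If $h\le1/4$, then $\alpha\to4$, so (6.8) holds for every real $z$. By (6.10), the sum in (6.8) equals $-\{(1-4h)z+o(1)\}s/L$. Every limit point $W$ of the bounded sequence $pv^2L/s$ therefore satisfies $(1-e^{-z})W\le4(1-4h)z$ for all $z$. Letting $z\to0$ from both sides gives $W=4(1-4h)$. ∎

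Let $M(y)=\mathbb E\{\min(\theta^2,4L^2)\mid y\}$, $\bar M=\mathbb EM(Z)$, and $v_t=\int_{|\theta|\le t}\theta^2g(\theta)\,d\theta$.

**Lemma 4.** *On $\mathcal E$, uniformly over $\gamma\in\mathcal G$,*

1. *$pI\le Cs$ and $\sum_{j\in N}\mu(y_j)^2=pI+o(s)$;*
2. *$\sum_{j\in N}\beta_j^2=\{1+o(1)\}p\bar M+o(s)$, with conditional probability tending to one given $(\mathbf y,\gamma)$;*
3. *$\bar M\le\{1+o(1)\}\mathbb E\min(\theta^2,4L^2)$. If $x\to1$ and $c\le\alpha\le5$, then $\bar M=\{1+o(1)\}v_t$ and $v_t\ge c\rho L$.*

*Proof.* On $D_3$, Propositions 2 and 3 and Lemma 3 give $pI\le pK(\alpha,e\eta)\le C(s+pv^2)\le Cs$. If $\alpha>5$, then $I(\gamma)\le I(\gamma^\dagger)$ by (F3), and the same bound applies to $\gamma^\dagger\in D_3$. By (2.2), $\|\mu^2\|_\phi^2\le L^2I+p^{-2}$. Item 1 now follows from (6.4).

By (2.2), all $j\in N$ have $|\beta_j|\le2L$, except with conditional probability at most $pQ(L)$. The sum $\sum_N\min(\beta_j^2,4L^2)$ has conditional mean $\sum_NM(y_j)$, and its variance is at most $4L^2$ times that mean. Since $\|M\|_\phi^2\le4L^2\bar M$, (6.4) shows that the mean is within $p\bar M/L+CL^7$ of $q\bar M$. Chebyshev's inequality gives item 2.

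By Fubini's theorem,
$$
\bar M=\int\min(\theta^2,4L^2)\,\kappa(\theta)g(\theta)\,d\theta,\qquad\kappa(\theta)=\mathbb E\{1/r(\theta+Z)\}.
$$
By (6.2), $\kappa\le1/(1-V)=1+o(1)$, which is the first claim in item 3. Suppose $x\to1$ and $c\le\alpha\le5$. By Lemma 1, $\kappa=1+o(1)$ for $|\theta|\le t-\sqrt t$, and $\kappa=O(L^{-3})$ for $|\theta|\ge t+\sqrt t$. The latter region has prior mass $O(\rho)$, and the region in between has mass $o(\rho)$. So $\bar M=\{1+o(1)\}v_t+o(\rho L)$. The range $t/2\le|\theta|\le t$ alone gives $v_t\ge c\rho L$. ∎

*Proof of Theorem 2.* We work under (6.9), where the limits of Theorem 1 hold uniformly on $\mathcal G$. Since $|\mu(y_j)|\le2p^A$, the set $\mathcal G^c$ contributes $o(1)$ in norm to $\bar{\boldsymbol\beta}$.

For $\gamma\in\mathcal G$, Lemma 1 and (2.2) give
$$
\sum_{j\in S}\{\mu(y_j)-y_j\}^2\le Cs/t^2+(t+1)^2s/L^2=o(s).
$$
Hence $\sum_S(\bar\beta_j-\beta_j^*)^2/s\to1$ in probability. For fixed $\varepsilon>0$, Propositions 2 and 3 give
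$$
pI\le\frac{\alpha p}{\varepsilon}\{K(\gamma(\alpha,xe^\varepsilon))-K(\gamma)\}=\alpha^*s\,\frac{e^\varepsilon-1}\varepsilon+o(s).
$$
By Lemma 4 and Jensen's inequality, $\sum_N\bar\beta_j^2\le\{\alpha^*+o(1)\}s$.

For the reverse inequality, write $|y_j|=t+z_j/t$, fix $b>0$, and let $\lambda(z)=\alpha^*e^z/(1+\alpha^*e^z)$. The contribution of $|\theta|\le1$ to $\mu(y)$ has the sign of $y$. So (6.2) and (6.3) give $|\bar\beta_j|\ge\{1-o(1)\}t\lambda(z_j)$ when $|z_j|\le b$. The sum $\sum_Nt^2\lambda(z_j)^21(|z_j|\le b)$ has independent terms, variance $O(t^2s)$, and mean
$$
\{1+o(1)\}\,s\int_{-b}^be^{-z}\lambda(z)^2\,dz .
$$
The integral tends to $\alpha^*$ as $b\to\infty$. This proves the statement on $\bar{\boldsymbol\beta}$.

Given $\mathbf y$ and $\gamma\in\mathcal G$, the expectation of $\sum_S(\beta_j-y_j)^2$ is $O(s)$, by Lemma 1 on $S_1$ and by (F1) on $S\setminus S_1$. Lemma 4 therefore gives $\|\boldsymbol\beta-\boldsymbol\beta^*\|^2/(pv_t)\to1$ a posteriori, where
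$$
v_t=\eta^2\int_0^{t/\eta}\alpha u^2(1+u)^{-\alpha-1}du .
$$
If $\alpha^*<2$, then $v_t\sim\alpha x\rho t^2/(2-\alpha)\sim2\rho L/(2h-1)$. If $\alpha^*\ge2$, the integral is $\rho^{o(1)}$, so $v_t=\rho^{2/\alpha^*+o(1)}$. If $h<1/4$, then $v_t\sim v$, and Theorem 1 gives $pv\sim2\sqrt{(1-4h)ps/L}$. ∎

*Proof of Theorem 3.* On $\mathcal E$ and for $\gamma\in\mathcal G$, (F1) and Lemma 3 bound the conditional expectation of $\exp\{\sum_S(\beta_j-y_j)^2/2\}$ by $e^{CsL}$. Also $\sum_S\epsilon_j^2\le2s$ with probability tending to one. Hence, for a suitable $C$,
$$
\sup_{\Theta}\mathbb E_{\boldsymbol\beta^*}\Pi\Big\{\sum_{j\in S}(\beta_j-\beta^*_j)^2>CsL\ \Big|\ \mathbf y\Big\}\to0.\tag{6.11}
$$
If $\alpha<3$, then $p\bar M\le5L^2pV\preceq p\rho^{2/3}$. Both this and $sL$ are $o(\sqrt{ps/L})$. If $\alpha\ge3$, Lemmas 3 and 4 give $p\bar M\le\{1+o(1)\}pv\le\{2+o(1)\}\sqrt{ps/L}$. This proves item 1 for $b>2$. For $b<2$, apply Theorem 2 to $s$ signals of size $\sqrt{2L}+\log L$, for which $h=0$.

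For item 2, (2.2) gives $|\mu(y_j)-y_j|\le t+1$ on $S\setminus S_1$. The sum of $\{\mu(y_j)-y_j\}^2$ over $S_1$ is $o(s)$. This follows from Lemma 1 at regular points, and from (F1) and Lemma 3 at degenerate ones. With Lemma 4 and Jensen's inequality we obtain, on $\mathcal E$,
$$
\sum_{j\in N}\bar\beta_j^2+\sum_{j\in S}(\bar\beta_j-y_j)^2\le s(t+1)^2+Cs=\{2+o(1)\}sL .
$$
The left side never exceeds $\|\mathbf y\|^2$, whose second moment is at most $p^C$. So $\mathcal E^c$ adds $o(1)$ to its expectation. Minkowski's inequality and $\mathbb E\sum_S\epsilon_j^2=s$ complete the proof. ∎

*Proof of Theorem 4.* Define $\mathcal R$ and $\mathcal G$ within $\{\alpha\le\bar\alpha\}$. Every comparison needed for Lemma 3 is made with a point having $\alpha'\le\alpha$ or $\alpha'=1/L$. Hence Lemmas 3 and 4 and (6.11) remain valid.

Let $\bar\alpha<2$. Then $\mathcal G\subset D_3$. Splitting at $|\theta|=3t$ and using $\kappa\le2$ and (2.2),
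$$
\bar M\le2\int_{|\theta|\le3t}\theta^2\tilde g(\theta)\,d\theta+4L^2\,\mathbb P(\sqrt2|Z|>3t)\le\frac{C\rho L}{2-\bar\alpha}.
$$
Lemma 4 and (6.11) give contraction at the rate $sL$.

Let $\bar\alpha\ge2$, and take signals satisfying (A2) with $h=0$. The proof of item 1 of Theorem 1, with $a<\min(\bar\alpha,4)$, gives $\alpha\to\min(\bar\alpha,4)\ge2$ and $x\to1$. For each $\varepsilon\in(0,1)$,
$$
\frac{v_t}{\rho t^2}\ge\{1+o(1)\}\int_\varepsilon^1\alpha u^{1-\alpha}du\ge2\log(1/\varepsilon)-o(1).
$$
By Lemma 4, the posterior probability of $\sum_N\beta_j^2>CsL$ tends to one for every $C$. ∎
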